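# THE PRICE OF DISCOVERING EVENT-CONDITIONED SYMMETRIES IN DETERMINISTIC REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A known symmetry lets a learner explore a quotient instead of the whole state space. We ask how much of this saving remains when the symmetry must be discovered and every simulator call is charged. We study deterministic Lipschitz control with finitely many actions, a fixed horizon and worst-case start states. Conditional on an $m$-dimensional event descriptor, an unknown $k$-dimensional space of translations is a symmetry, and $q$ directions are broken. The learner may probe a simulator within distance $\varrho$ of visited positions. Its cost is the number of $\epsilon$-suboptimal episodes plus the number of probes.

With known symmetry, the optimal cost has order $\epsilon^{-(m+q)}$. We prove that, up to logarithms, discovery multiplies it by a factor that depends on $\epsilon$ and $\varrho$ only through $\bar\varrho=\max\{\varrho,\epsilon\}$. This factor has order at least $\bar\varrho^{-k(1-2^{-q})}$. The exponent is exact for $q=1$, and exact up to $o(k)$ for every fixed $q$ as $k\to\infty$. Without probes, therefore, at most a fraction $2^{-q}$ of the dimension reduction survives. For $q\ge2$ and fixed $k$ the exact exponent remains open. We show that any nontrivial upper bound valid for one $k$ and all $q$ would imply the upper Minkowski Kakeya conjecture in every dimension.

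## 1 INTRODUCTION

Symmetry allows one transition to stand for an entire orbit. When the group is supplied, this improves reinforcement learning (RL) in practice and in theory (van der Pol et al., 2020; Mazouz et al., 2026). Under contact, the surviving group depends on geometry that the learner may not know.

Anonymous (2026) recovers the surviving subspace from small counterfactual simulator probes. That paper certifies a projector at one condition, reuses it at others, and finds on a benchmark that the gain outlasts the cost of the probes. Its theory bounds the error of a local estimate. It leaves open how far a certificate can be reused, and hence how much discovery can save.

The obstacle is geometric. Suppose an orbit through the current position misses everything probed so far. A reward or a defect can then be hidden along that orbit without violating symmetry, so the learner must pay again. The price of discovery is governed by how often this can happen in succession.

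Our contributions, for the model of Section 3.1, are:

1. A characterization of the minimax cost at every probe radius, up to logarithms, by an ordered point–flat problem.
2. A lower bound for that problem in all dimensions, with matching upper exponents for one broken direction and, asymptotically in $k$, for any fixed number of broken directions.
3. A reduction from the upper Minkowski Kakeya conjecture to nontrivial upper bounds for fixed $k$ and all $q$.

The lower bound also applies to rotations about an unknown pivot, the symmetry recovered by Anonymous (2026).

## 2 RELATED WORK

Soleymani et al. (2026) show that an unknown subgroup of a known finite group can be discovered in regression while retaining optimal rates. Tran et al. (2024) study linear bandits with hidden permutation symmetry. Functions invariant along an unknown subspace are ridge functions, and their recovery from point queries is well studied (Fornasier et al., 2012; Mayer et al., 2015). In our setting, experience restricts where the learner may query.

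Counting suboptimal episodes follows Kakade (2003). Our learner uses the optimism argument associated with the eluder dimension (Russo & Van Roy, 2013; Wen & Van Roy, 2013). The new steps are the treatment of the probe radius and the evaluation of the resulting complexity.

The closest geometric work concerns the minimal distance problem. It asks for many points, each on a line that stays $\delta$ away from all the other points.

- In the plane the maximum is $\delta^{-3/2+o(1)}$ (Cohen et al., 2025; Pohoata, 2026).
- Maldague et al. (2025) prove a power saving over $\delta^{-3}$ in dimension three and ask for one in dimension four.
- Hunter et al. (2026) construct $\delta^{-d+O(1/\log d)}$ pairs in dimension $d$.

Our flats need only avoid *earlier* points, so those upper bounds do not apply as stated. We borrow phase-space boxes, the high–low comparison and Lipschitz branching profiles from Cohen et al. (2025). Appendix B.2 adapts their scheme to ordered hyperplanes, and Appendix B.3 adds an induction on codimension. Our construction iterates the tangent-to-a-parabola device used by Hunter et al. (2026). Related parabolic rescalings appear in Logunov & Zakharov (2025).

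## 3 METHOD

### 3.1 Event-conditioned symmetry and total cost

Let $d=k+q$ with $k,q\ge1$. A state is $(x,y)\in\mathbb R^d\times[0,1]^m$. Here $x$ is position, and $y$ collects velocities and continuous event descriptors. There are finitely many actions, and at least two. Action $a$ produces the response
$$\Psi(x,y,a)=(r,b,y^+),$$
with reward $r\in[0,1]$, displacement $|b|\le1$ and next state $(x+b,y^+)$. Both $r$ and $(b,y^+)$ are 1-Lipschitz in the state. We norm responses by the larger of these two components.

**Assumption 1** (Event-conditioned symmetry). *For every $(y,a)$ there is an unknown $k$-dimensional subspace $D(y,a)\subset\mathbb R^d$ such that $\Psi(x+u,y,a)=\Psi(x,y,a)$ for all $x$ and all $u\in D(y,a)$.*

The learner faces an arbitrary infinite sequence of episodes of length $H$, with start positions in $[-2,2]^d$. An episode is a *mistake* if its return is more than $\epsilon$ below the optimum from its start state. A *probe* returns $\Psi(x,y,a)$ for any $y,a$ and any $x$ within distance $\varrho$ of a position already seen in an episode.

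Let $\mathsf C(\epsilon,\varrho)$ be the minimax expected number of mistakes plus probes, allowing randomized learners. Implied constants may depend on $d,m,H$ and the number of actions. If $D$ is supplied, the minimax cost has order $\epsilon^{-(m+q)}$ (Appendix A.3).

### 3.2 The price of discovery

Call $(x_j,D_j)_{j\le N}$, with $\dim D_j=k$, a *$\delta$-peeling sequence* if
$$\operatorname{dist}(x_i,\ x_j+D_j)\ge\delta\qquad\text{for all }i<j.$$
Let $\mathsf P(\delta)$ be the maximum length with all $x_j\in[0,1]^d$, and put
$$\Pi_{k,q}(\delta)=\delta^q\,\mathsf P(\delta).$$
The points are $\delta$-separated, so trivially $\Pi_{k,q}(\delta)\lesssim\delta^{-k}$. Subdividing the cube and rescaling shows that constant-factor changes in $\delta$, or in the size of the domain, change $\mathsf P$ by at most a constant factor.

**Theorem 1** (Minimax cost). *For $0<\epsilon\le1/4$, $0\le\varrho\le1$ and $\bar\varrho=\max\{\varrho,\epsilon\}$,*
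$$\epsilon^{-(m+q)}\,\Pi_{k,q}(\bar\varrho)\ \lesssim\ \mathsf C(\epsilon,\varrho)\ \lesssim\ \epsilon^{-(m+q)}\,\Pi_{k,q}(\bar\varrho)\,\log^2(2\bar\varrho/\epsilon).$$

**Theorem 2** (Discovery exponent). *Let $\pi_{k,q}=\limsup_{\delta\to0}\log\Pi_{k,q}(\delta)/\log(1/\delta)$.*

*(a) For all $k,q\ge1$, $\ \Pi_{k,q}(\delta)\gtrsim\delta^{-k(1-2^{-q})}$.*

*(b) For all $k\ge1$, $\ \pi_{k,1}=k/2$.*

*(c) For every fixed $q$, $\ \pi_{k,q}/k\to1-2^{-q}$ as $k\to\infty$.*

### 3.3 A barrier at fixed symmetry dimension

A Kakeya set is a compact set containing a unit segment in every direction. Such sets are conjectured to have full dimension. This is proved in dimension three (Wang & Zahl, 2025), and a recent preprint treats dimension four (OpenAI, 2026). We know of no published proof in higher dimensions, even for upper Minkowski dimension.

**Theorem 3** (Kakeya barrier). *Fix $k\ge1$. If $\liminf_{\delta\to0}\delta^k\Pi_{k,q}(\delta)=0$ for every $q$, then every Kakeya set in every dimension has full upper Minkowski dimension.*

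The proof does not use the ordering. Hence an $o(\delta^{-d})$ bound for the usual minimal distance problem in all dimensions $d$ has the same consequence.

Appendix A proves Theorems 1 and 2(a). Appendix B proves the remaining statements.

## 4 CONSEQUENCES FOR CONTACT TASKS

**Walls.** A flat wall breaks one translation. In this case
$$\mathsf C(\epsilon,\varrho)=\epsilon^{-(m+1)+o(1)}\,\bar\varrho^{-k/2}.$$
Without probes, this is the geometric mean of the known-symmetry cost and the cost $\epsilon^{-(m+d)}$ of ignoring symmetry. Probes of constant radius restore the known-symmetry cost up to logarithms, for every $q$. Probes of radius $O(\epsilon)$ gain only a constant factor.

**Reuse.** Certifying every $\bar\varrho$-ball separately has price $\bar\varrho^{-k}$, up to a logarithm. By Theorem 2(a), no rule for reusing certificates improves this worst-case price by more than a factor of order $\bar\varrho^{-k/2^q}$.

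**Orbital symmetry.** Let states be poses $(p,\theta)\in\mathbb C\times S^1$, with probes allowed within distance $\varrho$ of a visited pose.

**Corollary 1** (Unknown pivot). *Suppose rewards are 1-Lipschitz and invariant under rotations about an unknown pivot. For suitable fixed bounded sets of pivots and start poses, every learner has worst-case cost $\gtrsim\epsilon^{-2}\bar\varrho^{-3/4}$, even with known stationary dynamics.*

Without probes this is $\epsilon^{-11/4}$. The quotient has dimension two and the full space has dimension three.

## 5 DISCUSSION AND CONCLUSION

In this model, the value of symmetry discovery is set by how far the simulator can be reset from experience. Without probes, each broken direction halves the saving in the exponent, exactly for the first direction and asymptotically in $k$ for the others. We have not determined $\pi_{k,q}$ for fixed $k$ and $q\ge2$.

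The upper bounds are information-theoretic. They require Lipschitz responses, so they exclude discontinuous impacts, and their constants grow exponentially with $H$. The lower bounds persist in any larger model class. Their hard instances display more symmetry at every probed point than holds globally. A promise of exact local rank with an eigengap would exclude these instances, so the lower bounds do not conflict with local recovery guarantees.

## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been independently refereed.

## REFERENCES

Anonymous. Recovering event-conditioned local symmetry projectors for hybrid reinforcement learning. Submission to ICLR 2027, 2026.

E. Bombieri and H. Iwaniec. On the order of $\zeta(1/2+it)$. *Ann. Scuola Norm. Sup. Pisa*, 1986.

A. Cohen, C. Pohoata, and D. Zakharov. Lower bounds for incidences. *Invent. Math.*, 2025. arXiv:2409.07658.

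G. Elekes and M. Sharir. Incidences in three dimensions and distinct distances in the plane. *Combin. Probab. Comput.*, 2011.

M. Fornasier, K. Schnass, and J. Vybíral. Learning functions of few arbitrary linear parameters in high dimensions. *Found. Comput. Math.*, 2012.

Z. Hunter, C. Pohoata, J. Verstraete, and S. Zhang. Large point-line matchings and small Nikodym sets. arXiv:2601.19879, 2026.

S. Kakade. *On the Sample Complexity of Reinforcement Learning*. PhD thesis, University College London, 2003.

A. Logunov and D. Zakharov. A fractal-like configuration of point-line pairs for the minimal distance problem. arXiv:2511.10509, 2025.

D. Maldague, H. Wang, and D. Zakharov. Heilbronn's triangle problem in three dimensions. arXiv:2510.26644, 2025.

S. Mayer, T. Ullrich, and J. Vybíral. Entropy and sampling numbers of classes of ridge functions. *Constr. Approx.*, 2015.

R. Mazouz, H. Zhao, C. Hillar, and C. Shewmake. Sample complexity of equivariant reinforcement learning. arXiv:2609.36421, 2026.

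H. L. Montgomery. The analytic principle of the large sieve. *Bull. Amer. Math. Soc.*, 1978.

OpenAI. Every four-dimensional Kakeya set has full Hausdorff dimension. Preprint, github.com/openai/math, 2026.

C. Pohoata. The sharp exponent for the minimal distance problem. arXiv:2607.20422, 2026.

D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

A. Soleymani, B. Tahmasebi, P. Jaillet, and S. Jegelka. Efficient learning and symmetry discovery under exact invariances. arXiv:2609.07031, 2026.

T. Tao. The Bochner–Riesz conjecture implies the restriction conjecture. *Duke Math. J.*, 1999.

N. P. Tran, T. A. Ta, D. Mandal, and L. Tran-Thanh. Symmetric linear bandits with hidden symmetry. arXiv:2405.13899, 2024.

E. van der Pol, D. Worrall, H. van Hoof, F. Oliehoek, and M. Welling. MDP homomorphic networks: Group symmetries in reinforcement learning. *NeurIPS*, 2020.

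H. Wang and J. Zahl. Volume estimates for unions of convex sets, and the Kakeya set conjecture in three dimensions. arXiv:2502.17655, 2025.

Z. Wen and B. Van Roy. Efficient exploration and value function generalization in deterministic systems. *NeurIPS*, 2013.

## A DETAILED METHOD

Write $B_r$ for the closed ball of radius $r$ about the origin, and $B=B_1$.

### A.1 Local certification

Let $\mathcal F$ be the class of 1-Lipschitz maps $f$ on $\mathbb R^d$ that are invariant along some $k$-dimensional subspace $D_f$.

**Lemma 1** (Local certificate). *For $0<\delta\le1$, one can query an unknown $f\in\mathcal F$ at $O(\delta^{-q}\log(2/\delta))$ points of $B_6$ so that every $g\in\mathcal F$ giving the same answers satisfies $|g-f|\le30\delta$ on $B$.*

*Proof.* Let $V\asymp\delta^q$ be the volume of the $\delta$-neighborhood of a unit $k$-disc. Random sampling shows that any $(2/\delta)^{O(1)}$ subsets of $B_6$ of volume $\gtrsim V$ can be met by a set of the stated size.

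Apply this to a net of discs. It gives a set $W_1$ that comes within $\delta$ of every unit $k$-disc centered in $B_4$. Query $W_1$. If two consistent functions have discs $D_g\cap B$ within Hausdorff distance $\delta$, they differ by at most $3\delta$ on $B_4$. The consistent functions therefore have a uniform $3\delta$-net on $B_4$ of size $(2/\delta)^{O(1)}$.

For each pair in this net, consider the subset of $B_4$ where they differ by more than $6\delta$. Query a set $W_2$ meeting all such subsets of volume at least $V/2$. If $g=f$ on $W_1\cup W_2$, their net representatives differ by at most $6\delta$ on $W_2$. Hence
$$\operatorname{vol}\{x\in B_4:|f(x)-g(x)|>12\delta\}<V/2.\tag{1}$$

Suppose $|f(x)-g(x)|>30\delta$ with $x\in B$. Choose $u\in D_g\cap B$ with $x+u$ within $\delta$ of $W_1$. Then $|f(x+u)-f(x)|>28\delta$. Every $x'$ within $\delta$ of $x+(D_f\cap B)$ thus satisfies $|f(x'+u)-f(x')|>26\delta$, whereas $g(x'+u)=g(x')$. So $x'$ or $x'+u$ lies in the set in (1). These $x'$ have volume $V$, a contradiction. □

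### A.2 Upper bound in Theorem 1

Put
$$\zeta=2^{-H-1}\epsilon,\qquad \eta=\zeta/(2d+6),\qquad r=\max\{\varrho/6,\eta/4\}\asymp\bar\varrho,$$
and fix an $\eta/4$-net of $[0,1]^m$.

**Algorithm 1** (Optimism with local certificates). In each episode:

1. Among all admissible models consistent with past observations, and all action sequences, choose a pair whose return is within $\epsilon/2$ of the supremum. Execute its actions.
2. Call a visited tuple $(x,y,a)$ a *surprise* if the chosen model's response there is wrong by more than $\zeta$. If there are surprises, select one. Assign it to the class $(\bar y,a)$, where $\bar y$ is a nearest net point.
3. If a surprise was selected and $r>\eta/4$, apply the rescaled Lemma 1 with $\delta=\eta/(30r)$ to $\Psi(\cdot,\bar y,a)$ on $x+B_r$.

Suppose an episode has no surprise. The distance between true and predicted states satisfies $e_1=0$ and $e_{h+1}\le2e_h+\zeta$. The returns then differ by less than $2^H\zeta=\epsilon/2$, so the episode is not a mistake.

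Each selected surprise costs $O((r/\eta)^q\log(2\bar\varrho/\epsilon))$, and there are $O(\epsilon^{-m})$ classes. It remains to show that a class receives $O(\mathsf P(r)\log(2\bar\varrho/\epsilon))$ surprises.

Fix a class and its first $n$ surprises. Their positions $x_1,\dots,x_n$ lie in a bounded ball. Let $f$ be the true response at $(\bar y,a)$, with subspace $D$. Let $f_j,D_j$ be the corresponding objects for the model chosen at surprise $j$. The Lipschitz bound and Step 3 give
$$|f_j(x_j)-f(x_j)|>(2d+5)\eta,\qquad |f_l-f|\le\eta\ \text{ on }x_j+B_r\quad(l>j).\tag{2}$$

The indices $j$ for which $x_j+D_j$ misses every earlier ball $x_i+B_r$ form a peeling sequence. There are $O(\mathsf P(r))$ of them.

For each other $j$, choose $w_j\in D_j$ such that $x_j'=x_j-w_j$ lies in an earlier ball. Then $|w_j|=O(1)$. Put $\sigma=\min\{1,\eta/r\}$ and
$$K_j=\operatorname{conv}\Big(B_\sigma\cup(D\cap B)\cup\bigcup_{j<l\le n}(D_l\cap B)\Big).$$
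We claim that
$$D_l\cap(w_j+rK_j)=\varnothing\qquad(l>j).\tag{3}$$

By Carathéodory's theorem, each $h\in rK_j$ is a sum of $d+1$ steps of total length at most $r$. Each step lies in $D$, lies in a later $D_l$, or has length at most $\eta$. By (2), each changes $f$ by at most $2\eta$. Thus $|f(x_j+h)-f(x_j)|\le(2d+2)\eta$.

If $w_j+h\in D_l$, then
$$f(x_j+h)\approx f_l(x_j+h)=f_l(x_j')\approx f(x_j')\approx f_j(x_j')=f_j(x_j),$$
with error at most $\eta$ at each $\approx$. This contradicts (2) and proves (3).

The symmetric bodies $K_j$ decrease and lie between $B_\sigma$ and $B$. Split the indices into $O(\log(2/\sigma))$ intervals on which their volume changes by at most a factor two.

Within one interval, use John's theorem to choose coordinates in which the last body lies between $B$ and $B_{\sqrt d}$. Every body of the interval then contains $B$ and has bounded volume, so it lies in $B_{O(1)}$. Since $w_j\in O(1)K_{j-1}$, all $w_j$ are bounded in these coordinates, except possibly the first. By (3), the pairs $(w_j,D_j)$ form an $r$-peeling sequence. Each interval therefore contributes $O(\mathsf P(r))$ surprises. □

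### A.3 Lower bound in Theorem 1

Take an $8\bar\varrho$-peeling sequence $(x_j,D_j)$ of length $\gtrsim\mathsf P(\bar\varrho)$. The *sites* of phase $j$ are the states $\alpha=(x_j+h,y)$. Here $h$ and $y$ range over maximal $9\epsilon$-separated subsets of $D_j^\perp\cap B_{\bar\varrho}$ and $[0,1]^m$. The total number of sites is
$$J\gtrsim\epsilon^{-m}(\bar\varrho/\epsilon)^q\,\mathsf P(\bar\varrho).$$
Run the phases in order, starting $J$ episodes at each site.

The dynamics leave the state unchanged. One action is *risky*, and all others pay $2\epsilon$. In the null model the risky action pays zero. In model $\alpha$, for a site of phase $j$, it pays
$$\big(4\epsilon-\operatorname{dist}(s,\ \alpha+D_j\times\{0\})\big)_+$$
at state $s$. All these models are admissible.

The supports belonging to one phase are disjoint, and their positions lie within $5\bar\varrho$ of $x_j+D_j$. Before phase $j$, only positions within $2\bar\varrho$ of an earlier $x_i$ are accessible. So these supports cannot be reached before their phase.

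Let $p_\alpha$ be the null probability that, during the phase of $\alpha$, the learner plays or probes the risky action in its support. A risky play is a mistake under the null model. The expected null cost is therefore at least $\sum_\alpha p_\alpha$.

Until that event, model $\alpha$ gives the same observations as the null model. If the event does not occur, all $J$ episodes started at $\alpha$ are mistakes. The expected cost in model $\alpha$ is therefore at least $J(1-p_\alpha)$. The null cost plus the average alternative cost is at least $J$, so some model costs at least $J/2$. □

When $D$ is supplied, a single phase with $h\in D^\perp\cap B$ gives the lower bound $\epsilon^{-(m+q)}$. Conversely, run Algorithm 1 without probes on models with the supplied $D$. By (2), the surprises of a class are $\eta/4$-separated modulo $D$. This gives the matching upper bound.

### A.4 Nested paraboloids: proof of Theorem 2(a)

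Set $r_i=\delta^{1-2^{-i}}$ for $0\le i\le q$, so that $r_i^2/r_{i-1}=\delta$. Let $\kappa=1/(4q\sqrt k)$. Consider all labels $(h_1,n_1,\dots,h_q,n_q)$, ordered lexicographically, with
$$h_i\in\delta\mathbb Z\cap[0,1],\qquad n_i\in\mathbb Z^k\cap[0,\kappa r_{i-1}/r_i]^k.$$
There are $\gtrsim\delta^{-q}r_q^{-k}$ labels.

For a label, put $c_i=\sum_{l\le i}r_ln_l$ and $t=c_q$. Then $|t-c_i|\le r_i/4$. Define $\ell:\mathbb R^k\to\mathbb R^q$ by
$$\ell_i(s)=h_i+\frac{|s-c_i|^2-|s-c_{i-1}|^2}{r_{i-1}}.$$
This map is affine with bounded coefficients. Its graph is our flat, and $(t,\ell(t))$ is our point.

Mark an earlier label by primes, and let $i$ be the first level at which the labels differ. Then $c_{i-1}=c_{i-1}'$ and $h_i\ge h_i'$, and
$$\ell_i(t')-\ell_i'(t')=(h_i-h_i')+\frac{|t'-c_i|^2-|t'-c_i'|^2}{r_{i-1}}.$$
If $n_i=n_i'$, this is at least $\delta$. Otherwise the fraction is at least $(\frac9{16}-\frac1{16})\delta$. The sequence is therefore $c\delta$-peeling in a bounded region, for a constant $c>0$. □

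### A.5 Proof of Corollary 1

We use the kinematic chart familiar from Elekes & Sharir (2011): $t=\tan(\theta/2)$ and $\xi=(1-it)p$. For $b,c\in\mathbb C$,
$$\xi-\big[(b+c)+it(b-c)\big]=(1-it)\,(p-c-e^{i\theta}b).$$
Every affine map $\mathbb R\to\mathbb C$ has the bracketed form. The function $|p-c-e^{i\theta}b|$ is invariant under rotations about $c$, and it is uniformly Lipschitz for bounded $b$.

Appendix A.4 with $(k,q)=(1,2)$ thus gives $\gtrsim\bar\varrho^{-11/4}$ bounded poses $(p_j,\theta_j)$ and bounded parameters $(b_j,c_j)$. The $j$th function vanishes at the $j$th pose and exceeds $C\bar\varrho$ at all earlier poses, for any prescribed constant $C$.

Repeat Appendix A.3 with sites $(p_j+e^{i\theta_j}h,\theta_j)$ and risky rewards
$$\big(4\epsilon-\kappa\,|p-c_j-e^{i\theta}(b_j+h)|\big)_+.$$
Here $\kappa$ is a small constant, and $h$ ranges over a maximal $9\epsilon/\kappa$-separated subset of the disc of radius $\bar\varrho$. For large $C$, the supports of each phase are disjoint and inaccessible earlier. There are $\gtrsim(\bar\varrho/\epsilon)^2\bar\varrho^{-11/4}$ sites. □

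## B PROOFS AND ADDITIONAL THEORETICAL DETAILS

Notation in this appendix is independent of the control problem.

### B.1 Coordinates and two tools

Split a peeling sequence according to the largest $k\times k$ minor of a basis of $D_j$. In each of the $\binom dk$ parts, after permuting coordinates, all flats are graphs with slope entries in $[-1,1]$.

Accordingly, a *configuration* is a finite ordered set $X$ whose elements carry $t_j\in[-1,1]^k$ and an affine map $\ell_j:\mathbb R^k\to\mathbb R^q$ with slope $A_j$. Its *offsets* and *offset measure* are
$$\Delta_{ij}=\ell_i(t_i)-\ell_j(t_i),\qquad \nu(W)=|X|^{-2}\,\#\{i\le j:\Delta_{ij}\in W\}.$$
Peeling implies $|\Delta_{ij}|\ge\delta$ for $i<j$. The *mass* of a subset is its relative size.

The first tool is a triangular form of the double large sieve of Bombieri & Iwaniec (1986). Write $\mathrm e(x)=e^{2\pi ix}$.

**Lemma 2** (Ordered large sieve). *Let $t_j,v_j\in[-1,1]^k$, $y_j,c_j\in\mathbb R$, $\Lambda\ge1$, and*
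$$S(\lambda)=|X|^{-2}\sum_{i\le j}\mathrm e\big(\lambda(y_i-v_j\cdot t_i-c_j)\big).$$
*Let $\mu(\cdot)$ be the largest mass on which the indicated variable lies in a cube of side $1/\Lambda$. Put $Z=C^k\Lambda^{k/2}\log(2|X|)$, with $C$ a large absolute constant. Over $\Lambda\le|\lambda|\le2\Lambda$,*
$$\sup|S|\le Z\sqrt{\mu(t)\mu(v)},\qquad \int|S|\,d\lambda\le Z\Lambda\sqrt{\mu(t,y)\mu(v,c)}.$$

*Proof.* Dyadic splitting writes $\{i\le j\}$ as $O(\log2|X|)$ families of rectangles $I\times J$, each family satisfying $\sum\sqrt{|I||J|}\le|X|$. Fix one rectangle.

Round $t_i,v_j$ toward zero to $\bar t_i,\bar v_j$ on the grid of spacing $1/(8\Lambda)$. The error $\lambda(v_j\cdot t_i-\bar v_j\cdot\bar t_i)$ is a sum of $2k$ products of a function of $\lambda$, a function of $i$ and a function of $j$, all bounded by one. Expand its exponential in a power series. At the cost of a factor $C^k$, it suffices to bound
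$$\sum_{\bar t,\bar v}\alpha_{\bar t}\,\beta_{\bar v}\,\mathrm e(-\lambda\bar v\cdot\bar t),\qquad \alpha_{\bar t}=\sum_{i\in I:\ \bar t_i=\bar t}a_i\,\mathrm e(\lambda y_i),$$
where $|a_i|\le1$ and $\beta$ is defined analogously.

The large sieve states that the matrix $(\mathrm e(n\omega))$, over $N$ consecutive integers and frequencies $h$-separated modulo one, has squared norm at most $N+1/h$ (Montgomery, 1978). Our matrix is a $k$-fold tensor power of such a matrix, so its norm is at most $(C\Lambda)^{k/2}$.

Finally, $\|\alpha\|_2^2\le|I||X|\mu(t)$. A Fejér majorant gives $\int\|\alpha\|_2^2\,d\lambda\le C\Lambda|I||X|\mu(t,y)$. The analogous bounds hold for $\beta$, and Cauchy–Schwarz finishes the proof. □

**Lemma 3** (Uniformization). *Given $n$ partitions of $X$, let $L=(1+\log_2|X|)^n$. There is a subset of mass at least $1/(2L)$ on which the nonempty cells of each partition have equal sizes up to a factor $4nL$.*

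*Proof.* Keep a set of mass at least $1/L$ on which the original cell sizes for partition $i$ lie in one range $[N_i,2N_i)$. At most $|X|/N_i$ cells of that partition occur. Repeatedly delete any such cell having fewer than $N_i/(2nL)$ remaining elements. This deletes at most $|X|/(2L)$ elements in total. □

### B.2 Proof of Theorem 2(b)

Let $q=1$, write $v_j$ for the slope, and put $\beta_0=k/2+1$. Let $N(\delta)$ be the largest size of a configuration with $v_j\in[-1,1]^k$, $|\ell_j(0)|\le1$ and $|\Delta_{ij}|\ge\delta$ for $i<j$. Then $\mathsf P(\delta)\lesssim N(\delta)\lesssim\delta^{-k-1}$.

Suppose that $\beta=\limsup\log N(\delta)/\log(1/\delta)$ is at least $\beta_0+2\kappa$, with $0<\kappa<1$. Take configurations of size $\delta^{-\beta+o(1)}$ along a sequence $\delta\to0$.

**The profile.** Define a partition $\mathcal P_{a,b}$ by rounding $t_j$ to a point $\bar t$ of the $\delta^a$-grid, $v_j$ to the $\delta^b$-grid, and $\ell_j(\bar t)$ to the $\delta^{a+b}$-grid. One cell meets $O(1)$ cells with smaller parameters. It meets $O(\delta^{-(k+1)(s+s')})$ cells of $\mathcal P_{a+s,b+s'}$.

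Apply Lemma 3 to a slowly growing list of finite joins of these partitions with rational parameters, and pass to a subsequence. All cells of $\mathcal P_z$ then have mass $\delta^{F(z)+o(1)}$, also after joining with partitions of smaller parameters. The function $F$ is nondecreasing, vanishes at zero, and is $(k+1)$-Lipschitz in each variable. Extend it by continuity.

In a cell, subtract the rounded affine map from every $\ell_j$. Then dilate positions by $\delta^{-a}$ and values by $\delta^{-a-b}$. The result is a configuration with separation $\delta^{1-a-b}$. The definition of $\beta$ gives
$$F(a,b)\ge\beta(a+b)\qquad(a+b\le1).\tag{4}$$

**An inequality for the profile.** For $z=(a,b)$ and $\tau=a+b$, put
$$J_z(s)=\tfrac12\big[F(a+s,b)+F(a,b+s)\big]-F(z)-\beta_0s,$$
$$E_z(s)=F(a+s,b)+F(a,b+s)-F(z)-F(a+s,b+s).$$
We claim that for $0<\sigma<1-\tau$,
$$\min_{0\le s\le1-\tau}\big\{J_z(s)+(\sigma-s)_+\big\}\le E_z(\sigma).\tag{5}$$

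By continuity, assume rational parameters. Work in a rescaled cell $R$ of $\mathcal P_z$. A cell $Q$ of $\mathcal P_{a+\sigma,b}$ fixes $(t_j,\ell_j(t_j))$ to precision $\delta^\sigma$, up to constants. A cell $T$ of $\mathcal P_{a,b+\sigma}$ does the same for $(v_j,\ell_j(0))$. An intersection $Q\cap T$ meets $O(\delta^{-\sigma})$ cells of $\mathcal P_{a+\sigma,b+\sigma}$.

At least a third of the elements $l\in R$ have both a third of their $Q$-cell at or before them and a third of their $T$-cell at or after them. This gives $\gtrsim|R||Q||T|$ triples $i\le l\le j$ with $|\Delta_{ij}|\le C\delta^\sigma$. Each pair $(i,j)$ arises from at most $|Q\cap T|$ triples. Therefore
$$\nu([-C\delta^\sigma,C\delta^\sigma])\ge\delta^{E_z(\sigma)+\sigma+o(1)}.$$

Let $\phi$ be a smooth probability density supported in $(-1,1)$ and positive on $[-\frac12,\frac12]$. Put $\phi_w=w^{-1}\phi(\cdot/w)$, $w=2C\delta^\sigma$ and $w'=\delta^{1-\tau}$. Only diagonal pairs contribute at scale $w'$, so
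$$\int\phi_w\,d\nu\ge\delta^{E_z(\sigma)+o(1)},\qquad \int\phi_{w'}\,d\nu\lesssim\frac1{w'|R|}\le\delta^{J_z(1-\tau)-o(1)}.$$
The last inequality holds because nonempty cells have at least one element and $\beta_0\ge1$.

The Fourier transform of $\phi_w-\phi_{w'}$ is $O(\min\{1,w|\lambda|\}(1+w'|\lambda|)^{-k-2})$. By the integral bound of Lemma 2, frequencies $|\lambda|\asymp\delta^{-s}$ with $s\le1-\tau$ contribute at most $\delta^{J_z(s)+(\sigma-s)_+-o(1)}$ to the difference of the integrals. This is uniform in $s$, by monotonicity of cube masses and continuity of $F$. Frequencies below $1$ and above $1/w'$ obey the bounds for $s=0$ and $s=1-\tau$. Summing over dyadic ranges proves (5).

**Conclusion.** Let $F$ be differentiable at $z$, with $\tau$ small. Then $E_z(\sigma)=o(\sigma)$. By (5), $J_z(s)\ge\kappa s$ cannot hold for every $s$.

Let $\sigma>0$ minimize $J_z(s)-\kappa s$, so that $J_z(\sigma)<\kappa\sigma$. By (4), $J_z(s)\ge2\kappa s-(k+1)\tau$, and hence $\sigma\le(k+1)\tau/\kappa$. For this $\sigma$, the left side of (5) equals $J_z(\sigma)$. Rearranging (5) gives
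$$F(z+(\sigma,\sigma))-F(z)\le2\beta_0\sigma+J_z(\sigma)<(2\beta_0+\kappa)\sigma.\tag{6}$$

By the theorems of Rademacher and Fubini, there are arbitrarily small $a_0>0$ such that $F$ is differentiable at $(a_0+s,s)$ for almost every $s$. On $[0,1/4]$, let
$$g(s)=F(a_0+s,s)-(2\beta_0+\kappa)s.$$
Then $g(s)\ge3\kappa s$ and $g(0)\le(k+1)a_0$.

For each level between $(k+1)a_0$ and $2(k+1)a_0$, take the last time $g$ attains it. These times are $O(a_0)$. They have positive measure, because the Lipschitz function $g$ maps them onto an interval. At one of them, (6) makes $g$ smaller at a later time that is still $O(a_0)$. For small $a_0$, $g$ must then attain the level again, a contradiction.

Thus $\beta\le k/2+1$. Together with part (a), this proves (b). □

### B.3 Proof of Theorem 2(c)

#### B.3.1 Systems

Fix $q$. In this subsection constants do not depend on $k$. A *system* is a sequence of configurations with parameters $(k,\delta)$ such that $k\to\infty$ and $\log k=o(\log(1/\delta))$.

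Write $U\lessapprox V$ for $U\le\delta^{-o(k)}V$. Factors $k^{O(k)}$ and $\delta^{-O(1)}$ are thus negligible. We require the columns of each $A_j$ to lie in $B\subset\mathbb R^q$, and $|\ell_j(0)|,\log|X|\lessapprox1$. The *exponent* of $U$ is $\lim\log U/\log\delta^k$. We pass to subsequences so that the limits we use exist.

A *box of type $(a,b)$* consists of the elements for which $\|t_j-\bar t\|_\infty\le\delta^a$ and all columns of $A_j-\bar A$ lie in $E$. Here $E\subset B$ is any centered ellipsoid of relative volume $\delta^b$. Constant dilates of boxes are covered by $C^k$ boxes, so we do not distinguish them.

To *rescale* a box, subtract $\bar At$ from its maps, send $t$ to $\delta^{-a}(t-\bar t)$, and apply $\delta^{-a}g$ to values, where $gE=B$. The result is a system, and no offset becomes shorter.

Define
$$F(a,b)=\text{exponent of the largest mass of a box of type }(a,b),\qquad \mathcal L(s)=\text{exponent of }\nu(\delta^sB).$$
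Covering boxes by smaller boxes shows that $F$ is nondecreasing and 1-Lipschitz in each variable, with $F(0,0)=0$. Call a system *$\theta$-sparse* if $\mathcal L(s)\ge\theta s$ for all $s>0$.

We use three operations.

* **Large subsets.** Passing to a subset of mass $\gtrapprox1$ preserves lower bounds on $F$ and $\mathcal L$.

* **Limits and blow-ups.** From a sequence of systems, a sufficiently slow diagonal sequence inherits the limiting linear lower bounds on $F$ and $\mathcal L$. Replacing $\delta$ by $\delta^h$ changes these functions to $F(ha,hb)/h$ and $\mathcal L(hs)/h$. A limit as $h\to0$ is a *blow-up*.

* **Regularization.** Every system has a large *regular* subset: for each $(a,b)$, it is covered by $\lessapprox\delta^{-kF(a,b)}$ boxes of that type with a common ellipsoid.

To regularize, first fix finitely many types. For each type, assign to every element a heaviest box containing it. Pigeonhole its mass $\mu$ and its ellipsoid, both up to constants. There are only $\delta^{-O(1)}$ ellipsoids up to constants. Every box meeting the remaining set has mass $O(\mu)$. A maximal disjoint family of assigned boxes has $O(1/\mu)$ members, and their constant dilates cover the remaining set. Now let the list slowly exhaust the rational types, and use continuity for the others.

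#### B.3.2 Transferring sparsity between scales

Write $W^\circ$ for the polar body of $W$.

**Lemma 4** (Smoothness). *Let $\theta,\iota>0$ and $\varepsilon\ge0$. Let $W$ be a centered ellipsoid with $\delta^SB\subset W\subset\delta^\sigma B$. Suppose $|\hat\nu(\eta)|\lessapprox\delta^{-\varepsilon k}|\eta|^{-\theta k}$ uniformly for $\eta\in\delta^{-\iota}W^\circ$ with $|\eta|\ge1$. Then*
$$\nu(\delta^\sigma B)\lessapprox\delta^{-\theta k(S-\sigma)}\nu(W)+\delta^{k(\theta\sigma-\varepsilon)}.$$

*Proof.* For a large constant integer $M$, convolve $Mk$ uniform densities on centered cubes of side $1/(Mk\sqrt q)$. The result $\phi$ is supported in $B$ and satisfies $|\hat\phi(\eta)|\le\min\{1,(Ck/|\eta|)^{Mk}\}$. Let $\phi_W$ be its linear image supported in $W$. Put $g=\nu*\phi_W$ and $n=\lfloor\theta k\rfloor$.

At the origin, derivatives of $g$ of order $j<n$ are $\lessapprox\delta^{-Sj}\nu(W)$. By Fourier inversion, derivatives of order $n$ are everywhere $\lessapprox\delta^{-\varepsilon k}$. Indeed, the hypothesis handles $\delta^{-\iota}W^\circ$, and the decay of $\hat\phi$ handles its complement once $(M-\theta)\iota>\theta S$.

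Apply Taylor's theorem on $2\delta^\sigma B$, and use $\nu(\delta^\sigma B)\le\int_{2\delta^\sigma B}g$. □

For $|\eta|=\delta^{-s}$, apply Lemma 2 with $v_j=A_j^\top\eta/|\eta|$. Fixing both $t$ and $v$ to precision $\delta^s$ gives a box of type $(s,s)$. A regular system is covered by $\lessapprox\delta^{-kF(s,0)}$ position cubes. It therefore has $\mu(t)\lessapprox\delta^{kF(s,0)}$ and $\mu(v)\lessapprox\delta^{k(F(s,s)-F(s,0))}$. Uniformly for bounded $s$,
$$|\hat\nu(\eta)|\lessapprox\delta^{k(F(s,s)-s)/2}.\tag{7}$$

**Lemma 5** (Inheritance). *Let $X$ be $\theta$-sparse. Let $Y$ be a regular system obtained by rescaling a subset of a box, where the subset's mass has finite exponent. If $F_Y(s,s)\ge(1+2\theta)s-2\varepsilon$ for all $s$, then $\mathcal L_Y(\sigma)\ge\theta\sigma-\varepsilon$ for all $\sigma>0$.*

*Proof.* Rescaling does not shorten offsets, so $\mathcal L_Y(S)\ge\theta S-O(1)$. Apply (7) and Lemma 4 with any $\theta'<\theta$ and $W=\delta^SB$. Let $S\to\infty$, and then let $\theta'\to\theta$. □

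#### B.3.3 Induction on codimension

**Proposition 1** (Ordered incidences). *If a system satisfies $F(a,b)\ge\alpha a+\gamma b$ for all $a,b\ge0$, where $\alpha,\gamma\ge0$ and $\alpha+\gamma>1$, then $\mathcal L\equiv0$.*

*Proof.* For $q=0$ all offsets vanish. Assume the result for $q-1$.

**Step 1: an extremal counterexample.** Suppose $\mathcal L(S)>0$, and regularize. Choose $\theta>0$ with $\theta S\le\mathcal L(S)$ and $1+2\theta<\alpha+\gamma$. By (7) and Lemma 4, $\mathcal L(\sigma)\ge\theta\sigma$ for $\sigma\le S$. A blow-up is thus $\theta$-sparse.

Let $\mathcal S\subset[0,1]^2$ be the set of $(\alpha,\gamma)$ for which some $\theta$-sparse system satisfies $F\ge\alpha a+\gamma b$. Taking limits of systems shows that $\mathcal S$ is compact. Choose its element with largest sum and, subject to this, largest $\gamma$. Write $\alpha+\gamma=1+2\theta+\kappa$, where $\kappa>0$. Fix a regular witness, and put
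$$G=F-\alpha a-\gamma b\ge0.$$

Call $z$ a *record* if $F(z+(s,s))-F(z)\ge(1+2\theta)s$ for all $s\ge0$. At a record, rescale and regularize a heaviest box. Its profile is at least $F(z+\cdot)-F(z)$, so it is $\theta$-sparse by Lemma 5. Blowing it up shows that
$$\nabla F(z)\in\mathcal S\quad\text{at every record where $F$ is differentiable.}\tag{8}$$

**Step 2: two nearly tight types.** For $0\le y\le2$, put
$$h_y(s)=F(s,s+y)-(1+2\theta)s,\qquad \underline h_y(s)=\min_{s'\ge s}h_y(s').$$
Then $h_y(0)\le y$ and $\underline h_y(s)\ge\kappa s$. Off records, $\underline h_y'=0$. For almost every $y$, (8) gives $\underline h_y'=h_y'\le\kappa$ almost everywhere on records. Consequently
$$\int_0^\infty(\kappa-\underline h_y')\,ds\le y,\tag{9}$$
and the integrand is nonnegative.

The non-records on this line therefore have measure at most $y/\kappa$. Since $h_y'\le1$, we get $G(s,s+y)\le y+y/\kappa$. Letting $y\to0$ gives $G(s,s)=0$ for every $s$.

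Now consider $(s,y)\in[S,S+1]\times[0,2]$ as $S\to\infty$. By (9), outside a set of measure $o(1)$, the point $(s,s+y)$ is a record where $\partial_aF+\partial_bF\ge\alpha+\gamma-o(1)$. There, (8), compactness and the choice of $\gamma$ imply $\partial_bF\le\gamma+o(1)$. Integrating in $y$ gives $\int_S^{S+1}G(s,s+2)\,ds\to0$. Thus, for every $\varepsilon>0$, some $a$ satisfies
$$G(a,a+2)\le\varepsilon,\qquad G(a+1,a+1)=0.\tag{10}$$

**Step 3: independent partitions.** Let $z_1,z_2$ be the types in (10), and let $E_1,E_2$ be their common ellipsoids. Diagonalize these simultaneously and replace them by comparable dyadic rectangles. Let $E_0$ have the larger side in each coordinate, and $E_3$ the smaller.

Take dyadic partitions $\mathcal P_0,\mathcal T,\mathcal Q,\mathcal P_3$ of positions and slopes, with respective parameters
$$(a,E_0),\qquad(a,E_1),\qquad(a+1,E_2),\qquad(a+1,E_3).$$
Both $\mathcal T$ and $\mathcal Q$ refine $\mathcal P_0$, and their join is $\mathcal P_3$. The four types satisfy $z_0+z_3=z_1+z_2$.

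Apply Lemma 3, and let $f_0,\dots,f_3$ be the exponents of the cell masses. The profile bound, regularity with (10), and counting intersections inside a $\mathcal P_0$-cell give, respectively,
$$f_i\ge(\alpha,\gamma)\cdot z_i,\qquad f_1+f_2\le(\alpha,\gamma)\cdot(z_1+z_2)+\varepsilon,\qquad f_0+f_3\le f_1+f_2.$$
Each of these inequalities is therefore tight to within $\varepsilon$.

Rescale a $\mathcal P_0$-cell. Its profile is at least $\alpha a'+\gamma b'-\varepsilon$ at each $(a',b')$. Regularize it, apply Lemma 5, uniformize again, and take a limit as $\varepsilon\to0$. We obtain a $\theta$-sparse system $Y$, with cells $T\in\mathcal T$ and $Q\in\mathcal Q$, such that:

1. Cells of each partition have equal sizes up to negligible factors, and $|T\cap Q|\lessapprox|T||Q|/|Y|$.
2. On each $Q$, the coordinates of $t$ vary by $O(\delta)$. On each $T$, the entries of one fixed slope row, say the first, vary by $O(w)$, where $w=\delta^{1/q}$.
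3. Every rescaled $T$ satisfies the hypothesis of the proposition.

Property 2 uses $\operatorname{vol}E_1/\operatorname{vol}E_0\le\operatorname{vol}E_1/\operatorname{vol}E_2\lesssim\delta$. Property 3 follows from the tightness of $f_1$.

**Step 4: counting ordered incidences.** Refine $\mathcal Q$ by rounding $\ell_j(t_j)$ to the $w$-grid. There are $M\lessapprox1$ possible values. Call $l\in Q$ *late* if at least $|Q|/(2M)$ elements $i\le l$ lie in its refined cell. At least half of $Y$ is late. So the cells $T$ that are at least one quarter late contain at least a quarter of $Y$.

In each such $T$, take a large set of late elements on which the first coordinate of $\ell_j(0)$ varies by at most $w$. The first coordinate of every offset in this set is $O(kw)$. Rescale the set and delete that coordinate. By Property 3, the induction hypothesis applies. It gives $\gtrapprox|T|^2$ pairs $l\le j$ with $|\Delta_{lj}|=O(kw)$ in $Y$. This is uniform in $T$, since we may apply it to the worst cell at each stage of the sequence.

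For each pair, choose $i\le l$ in the refined $\mathcal Q$-cell of $l$. Then
$$\Delta_{ij}=\Delta_{lj}+\big(\ell_i(t_i)-\ell_l(t_l)\big)-A_j(t_i-t_l)=O(kw).$$
There are $\gtrapprox|Y||T||Q|$ such triples, and each $(i,j)$ occurs in at most $|T\cap Q|$ of them. By Property 1, they give $\gtrapprox|Y|^2$ pairs $i\le j$. Hence $\mathcal L_Y(1/(2q))=0$, contradicting sparsity. □

#### B.3.4 The halving weights

By part (a), Theorem 2(c) can fail only if $\limsup_k\pi_{k,q}/k>1-2^{-q}$. Taking $\delta$ slightly smaller than the separation, we would then have $\kappa,\iota>0$ and a system with
$$|\Delta_{ij}|\ge\delta^{1-2\iota}\quad(i<j),\qquad |X|\ge\delta^{-k(1+2\kappa)(1-2^{-q})}.$$
For a box with position scale $\delta^a$ and semi-axes $\delta^{b_1}\ge\dots\ge\delta^{b_q}$, define
$$\lambda_i=(1-a-b_i)_+,\qquad \Phi=\sum_i2^{-i}\lambda_i.$$
Choose a box $R$ maximizing $|R|\,\delta^{k(1+\kappa)\Phi}$. Comparison with $X$ gives $|R|\ge\delta^{-\kappa k/2}$. Pass to limits of its $\lambda_i$, and let $p$ of the limits be positive.

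Rescale $R$ along its principal axes. For $i<j$, offsets now avoid an ellipsoid whose successive semi-axes are at least $\delta^{\lambda_1-2\iota+o(1)},\dots,\delta^{\lambda_q-2\iota+o(1)}$. Pass to a large subset on which the last $q-p$ coordinates of $\ell_j(0)$ vary by at most one. Those coordinates of all offsets are $O(k)=o(\delta^{-\iota})$. If $p=0$, the subset is a singleton, contradicting the size of $R$.

Otherwise delete those coordinates. Let $W_0\subset\mathbb R^p$ have semi-axes $\delta^{\lambda_1},\dots,\delta^{\lambda_p}$. Put $W=\delta^{-\iota'}W_0$, where $\iota'=\min\{\iota,\lambda_p/2\}$. Only diagonal offsets lie in $W$, so
$$\nu(W)\lessapprox\delta^{\kappa k/2}.\tag{11}$$

By maximality, a sub-box that lowers $\Phi$ by $x$ has mass $\lessapprox\delta^{k(1+\kappa)x}$. A sub-box of type $(a,b)$ with $a+b<\lambda_p$ lowers each of $\lambda_1,\dots,\lambda_p$ by at least $a$, and their sum by $pa+b$. Therefore, near the origin,
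$$F(a,b)\ge(1+\kappa)\big[(1-2^{-p})a+2^{-p}b\big].\tag{12}$$

Next take $\eta\in W_0^\circ$ with $|\eta|=\delta^{-s}\ge1$. Fixing $t$ to precision $\delta^s$ lowers $\Phi$ by $\sum_j2^{-j}\min\{s,\lambda_j\}$.

Fixing $A^\top\eta/|\eta|$ to that precision replaces the quadratic form $I$ of the unit ball by $I+\eta\eta^\top$. In coordinates where $W_0$ is the unit ball, this is a rank-one perturbation of $\operatorname{diag}(\delta^{2\lambda_i})$ of norm at most one. Let $x_i$ be the resulting decrease in $\lambda_i$, and put $\lambda_{p+1}=0$. Eigenvalue interlacing and the determinant give, up to $o(1)$,
$$0\le x_i\le\lambda_i-\lambda_{i+1},\qquad \sum_ix_i=s.$$
In particular $\sum_{i\ge j}x_i\le\min\{s,\lambda_j\}$. The two decreases of $\Phi$ thus total at least
$$\sum_ix_i\Big(\sum_{j\le i}2^{-j}+2^{-i}\Big)=s.$$

Lemma 2 now gives $|\hat\nu(\eta)|\lessapprox|\eta|^{-\kappa k/2}$ on $W_0^\circ=\delta^{-\iota'}W^\circ$. Apply Lemma 4 with $S=1$ and $\theta=\kappa/2$. With (11), it yields $\mathcal L(\sigma)\ge\kappa\sigma/2$ for all small $\sigma$. By (12), a blow-up contradicts Proposition 1. □

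### B.4 Proof of Theorem 3

We pass from Kakeya sets to Nikodym-type sets by a projective map, as in Tao (1999), and then combine all scales in a fixed dimension.

Suppose some Kakeya set has deficient upper Minkowski dimension. Cartesian powers of Kakeya sets are Kakeya sets, and taking powers multiplies the deficit. So we may assume $K\subset\mathbb R^{1+n}$ is covered by $O(\delta^{-(n-2)})$ balls of radius $\delta$ for every $\delta\le1$.

Dilate $K$ and take finitely many translates along the first axis. For each $w\in[0,1]^n$, the resulting set contains a segment
$$\{(\tau,a(w)+\tau w):|\tau|\le1\},\qquad |a(w)|=O(1).$$

**One scale.** Put $c=1/(4n)$. For large $L$, let $\theta=L^{-c}$ and
$$G_L=\{(t,\ \theta^2Lw+t\theta a(w)):w\in[0,1]^n,\ \theta L\le|t|\le L\}.$$
This lies in the image of $K\cap\{\theta\le|\tau|\le1\}$ under $(\tau,\xi)\mapsto(\theta L/\tau)(1,\theta\xi)$. That map is $O(L/\theta)$-Lipschitz there. Hence $G_L$ is covered by $O((L/\theta)^{n-2})$ unit balls.

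Apply all shears $(t,\xi)\mapsto(t,\xi+tv_0)$ with $v_0\in\theta\mathbb Z^n\cap[-2,2]^n$. Then apply all translations in $\mathbb Z\times\theta^2L\mathbb Z^n$. Call the union $E_L$. It has two properties.

1. For $R\ge L$, the fraction of integer points of $[0,R]^{1+n}$ within distance two of $E_L$ is
$$O\big(\theta^{-n}(L/\theta)^{n-2}(\theta^2L)^{-n}\big)=O(1/L).$$
2. For every integer point $p$ and every $v\in[-1,1]^n$, there is $v'$ with $|v'-v|=O(L^{-c})$ such that $p+t(1,v')\in E_L$ whenever $L^{1-c}\le|t|\le L$.

**All scales.** Choose an integer $M$ with $(1-c)^M\le c/2$, and a large integer constant $L_*$. Put $L_0=R$ and $L_{j+1}=L_j^{1-c}$, and use the indices with $L_j>L_*$. Work in $\mathbb R\times(\mathbb R^n)^M$, assigning scale $j$ to block $j\bmod M$.

Keep the integer points $(s,\xi_0,\dots,\xi_{M-1})\in[0,R]^{1+nM}$ for which $(s,\xi_{j\bmod M})$ has distance more than two from $E_{L_j}$ for every $j$. By Property 1, this removes a fraction $O(\sum_j1/L_j)\le1/2$. Then keep the most popular residue class of $s$ modulo $L_*$. There remain $\gtrsim R^{1+nM}$ points.

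For each point, choose a slope separately in every block. Start at zero and apply Property 2 at that block's scales in increasing order. For large $L_*$, the total change is at most one. Successive scales $L<L'$ in a block satisfy $L'\ge L^{2/c}$. The changes made after scale $L$ therefore total $O(L^{-2})\le1/L$. Consequently, for $L_{j+1}\le|t|\le L_j$, the final line's projection to the first coordinate and block $j\bmod M$ stays within distance one of $E_{L_j}$.

Consider another retained point, whose first coordinate differs by $t$. If $t=0$, its vertical distance from the line is at least one by integrality. Otherwise $L_*\le|t|\le R$, so $|t|$ lies in one of the ranges above. In the corresponding block, the line is within one of $E_{L_j}$, while the point is more than two away. The vertical distance is again at least one.

The slopes are bounded. Rescaling therefore gives, for all small $\delta$, a set of $\gtrsim\delta^{-(1+nM)}$ points in the unit cube, each on a line at distance at least $\delta$ from all the others. The product of $k$ copies has the same property with $k$-flats of codimension $q=knM$. For this $q$ we have $\Pi_{k,q}(\delta)\gtrsim\delta^{-k}$, contradicting the hypothesis. □
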